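# ON THE LIMITS OF BANDWIDTH CHOICE UNDER CONDITIONS ON BIVARIATE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the bivariate densities of a stationary sequence approach the product of the marginals at a summable rate, the best bandwidth for independent data remains asymptotically best. We ask how much mixing is needed to match its mean integrated squared error with a data-driven rule. The density lies in a known Hölder ball of order $s$ on $[0,1]$, the kernel has order $r>s$, and the mixing coefficients are $O(i^{-a})$. For $s=0$ or $s\ge r/4$, the boundary under strong mixing is $a=2(r-s)/(2r+2s+1)$. Above it there is a first-order optimal bandwidth selector. Below it no estimator comes within a constant factor throughout the class, even if the data are pairwise independent. Absolute regularity has a different boundary when $s>0$: for Lipschitz densities and second-order kernels the two values are $2/7$ and $(9-\sqrt{41})/10$. Below either boundary we find the exact exponent of the unavoidable excess error.

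*Key words and phrases.* Absolute regularity, bandwidth choice, density estimation, lower bound, pairwise independence, strong mixing.

## 1. Introduction

Two questions arise when a kernel density estimator is applied to dependent data: which bandwidth is best, and whether the data can find it. Hall, Lahiri and Truong (1995, Theorem 2.1) answered the first under a summability condition on bivariate densities alone. For the second they turned to functions of Gaussian processes, doubting that long-range dependence could be handled without such structure. They noted that the mixing approach of Hart and Vieu (1990) appears to require polynomial decay with an exponent in the hundreds.

Later work on data-driven smoothing needs much smaller exponents. For projection estimators and absolute regularity coefficients of order $i^{-a}$, Comte and Merlevède (2002) require $a>4$, and Lerasle (2009, 2011) requires $a>3$. See also Asin and Johannes (2016) and, for strong mixing, Ammous, Dedecker and Duval (2023). These authors do not impose summability on the bivariate densities. Their conditions are sufficient ones, involve summable mixing coefficients, and do not show where data-driven choice becomes impossible.

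We keep a bivariate summability condition and locate that point. Performance is measured, as in Hall, Lahiri and Truong (1995), by comparing expected integrated squared error with the least mean integrated squared error (MISE) of a nonrandom bandwidth. For densities on $[0,1]$ and second-order kernels the critical values of $a$ are as follows.

| Known class of densities | Strong mixing | Absolute regularity |
|---|---|---|
| Bounded by a given constant | $4/5$ | $4/5$ |
| Lipschitz with a given constant | $2/7$ | $(9-\sqrt{41})/10$ |

Above these values one selector is first-order optimal, although the mixing coefficients need not be summable. Below them, every estimator that works for independent data fails by a power of $n$ on some fixed, pairwise independent sequence with an infinitely differentiable density. For that sequence every nonrandom bandwidth has exactly the MISE it would have under independence. So the hypotheses of Theorem 2.1 of Hall, Lahiri and Truong determine the best bandwidth but do not make its performance attainable.

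The boundaries have the following explanation. With probability about $n^{-a}$, the whole sample may imitate a density that differs from the true one by $h^s$ on a scale $h$. An estimator that follows such samples loses $n^{-a}h^{2s}$. The imitation also contributes to the integrated variance $(nh)^{-1}$, which the bivariate densities fix, so it has to be offset elsewhere. We show, for $a\le(\sqrt5-1)/2$ and up to factors $n^\varepsilon$, that the most that can be offset is $n^{-1}h^{-\theta}$. Here $\theta=1/(1+a)$ under strong mixing and $\theta=1-a$ under absolute regularity. Balancing the two quantities gives the excess error.

Section 2 constructs the sequences that give the lower bound. Section 3 gives a selector attaining it. The variance inequality behind that selector is proved in Section 4.

Several ingredients are borrowed. Trading risk at one density against risk at rougher ones goes back to Lepskii (1990) and Brown and Low (1996). Uncorrelated or pairwise independent sequences that violate the central limit theorem were constructed by Herrndorf (1983), Janson (1988) and Bradley (1989), and the idea of placing variance on rare events comes from that literature. Our selector combines least-squares cross-validation [Rudemo (1982), Bowman (1984)], the separation in time used by Hart and Vieu (1990), and the median device of Nemirovsky and Yudin (1983).

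Throughout, $\{X_i\}$ is strictly stationary with marginal density $f$, and $\|\cdot\|$ is the $L^2$ norm. Put $K_h=h^{-1}K(\cdot/h)$, $f_h=K_h*f$, $R(K)=\|K\|^2$ and
$$\hat f_h=n^{-1}\sum_{i=1}^nK_h(\cdot-X_i),\quad \Delta(h)=\|\hat f_h-f\|^2,\quad M(h)=E\Delta(h),\quad M_0=\inf_{0<h\le1}M(h).$$
The density of $(X_0,X_i)$ is $f(x)f(y)+g_i(x,y)$. The strong mixing and absolute regularity coefficients between $\{X_t:t\le0\}$ and $\{X_t:t\ge i\}$ are $\alpha(i)\le\beta(i)$. The Fourier transform of $u$ is $u^\wedge$, and $c,C$ are positive constants that may change from line to line.

## 2. A lower bound for pairwise independent data

We first state the conditions and record what they imply for nonrandom bandwidths.

**(A₁)** $K$ is symmetric, Lipschitz, supported in $[-1,1]$ and of order $r\ge2$, and $K^\wedge(t)\ne1$ for $t\ne0$. The last requirement is automatic if $K\ge0$.

Fix $0\le s<r$. Let $\|f\|_{(0)}$ be the essential supremum of $|f|$. For $s>0$, let $\|f\|_{(s)}$ be $\sup|f|$ plus the Hölder constant of exponent $s-k$ of $f^{(k)}$ on $\mathbb R$, where $k$ is the largest integer below $s$. Let $\mathcal F_s$ consist of the densities supported in $[0,1]$ with $\|f\|_{(s)}\le L$. We take $L$ large enough that some $C^\infty$ member has norm less than $L$.

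**(A₂)** $f\in\mathcal F_s$ and $\sum_{i\ge1}\sup|g_i|\le\Lambda$.

This is a condition of the type introduced by Castellana and Leadbetter (1986). The case $\Lambda=0$ is pairwise independence. For a constant $A>0$ we also assume one of

**(A$_\alpha$)** $\alpha(i)\le Ai^{-a}$ for all $i\ge1$;

**(A$_\beta$)** $\beta(i)\le Ai^{-a}$ for all $i\ge1$.

By (A₂), for every finite index set $I$,
$$\operatorname{var}\sum_{i\in I}u(X_i)\le(L+2\Lambda)|I|\int_0^1|u|^2.\tag{2.1}$$
Let $b(h)=\|f_h-f\|^2$, $N(h)=R(K)/(nh)+b(h)$ and $N_0=\inf_{0<h\le1}N(h)$. Then, uniformly in $h$,
$$M(h)-N(h)=-\frac{\|f_h\|^2}{n}+\frac2n\sum_{i=1}^{n-1}\Big(1-\frac in\Big)\iint(K*K)_h(x-y)g_i(x,y)\,dx\,dy=O(n^{-1}).$$

The function $\sigma=1-K^\wedge$ satisfies $|\sigma(t)|\asymp\min(1,|t|^r)$, and $|f^\wedge(t)|\ge\cos\frac12$ for $|t|\le1$. Parseval's identity and Taylor expansion therefore give, for $h\le1$,
$$ch^{2r}\le b(h)\le B_0^2h^{2s},\qquad b(h)\le Ch^{2r}\|f^{(r)}\|^2,\tag{2.2}$$
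where $B_0=B_0(K,s,L)$ and the last bound is for smooth $f$. With $q=2r/(2r+1)$, it follows that $M_0\sim N_0\ge cn^{-q}$ uniformly, and that $M_0\asymp n^{-q}$ for each smooth $f$.

Define
$$\theta=\begin{cases}1/(1+a)&\text{under (A}_\alpha),\\ 1-a&\text{under (A}_\beta),\end{cases}\qquad\qquad \kappa=\frac{2s+a\theta}{2s+\theta}.$$
We shall use the relations
$$1-\kappa=\frac{(1-a)\theta}{2s+\theta},\qquad \kappa-a=\frac{2s(1-a)}{2s+\theta},\qquad \frac{(1-a)(2s+1)}{2s+\theta}\le1,\tag{2.3}$$
where the inequality is strict if $s>0$. Our upper and lower bounds match when
$$0<a<1,\quad\text{and either } s=0 \text{ or } a+a^2\le1.\tag{2.4}$$

**THEOREM 2.1.** *Assume (A₁) and (2.4), and fix one of the two mixing conditions. Let $\tilde f_n$ be any estimators such that, for each $f\in\mathcal F_s$, independent sampling gives*
$$E\|\tilde f_n-f\|^2=O(M_0+n^{-\kappa}).$$
*Then there is a stationary, pairwise independent sequence, satisfying that mixing condition and having a $C^\infty$ density $f_0\in\mathcal F_s$, for which*
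$$\liminf_{n\to\infty}\,n^\kappa(\log n)^7\,E\|\tilde f_n-f_0\|^2>0.$$

The proof needs two lemmas and the following fact [Bradley (2005), Theorem 5.1]. If countably many independent sequences are run in parallel, the coefficients $\alpha$ and $\beta$ of the joint sequence are at most the sums of the individual ones. The maximal correlation between its past and future is the supremum of the individual maximal correlations.

Consider countably many types of random block. Type $t$ has length $\lambda_t\ge2$ and weight $w_t$, with $W=\sum w_t\lambda_t\le\frac19$. Add a *blank* of length 1 and weight $1-W$. Concatenate independent blocks, with type probabilities proportional to the weights, and take the stationary version of this renewal sequence. A block of type $t$ then starts at any given time with probability $w_t$.

**LEMMA 2.1.** *For $0<a<1$, this sequence has $\beta(i)\le Ci^{-a}\sum w_t\lambda_t^{1+a}$, with $C$ absolute.*

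PROOF. Take two independent copies, and switch from the first to the second at the first positive time at which both start a block or blank. This coupling bounds $\beta(i)$ by the probability that there is no such time in $[1,i]$. In that event, one copy is nonblank for at least $i/2$ of these times.

The block containing time 0 covers more than $i/4$ of them with probability at most $\sum_{\lambda_t>i/4}w_t\lambda_t$. The later nonblank blocks cover at most $Y_1+\dots+Y_i$ of them, where the $Y_u$ are independent, equal to $\min(\lambda_t,i)$ for a block of type $t$ and to 0 for a blank. Since $EY_u\le W/(1-W)\le\frac18$, Chebyshev's inequality gives
$$P\Big(\sum Y_u\ge i/4\Big)\le64EY_1^2/i\le C\sum w_t\min(\lambda_t,i)^2/i.$$
Both bounds are at most $Ci^{-a}\sum w_t\lambda_t^{1+a}$. □

Call the elements of $\{1,\dots,D\}$ *labels*. Suppose a pair of random labels $(\zeta,\zeta')$ has a law invariant under permutations of the labels. That law is determined by the *excess* $DP(\zeta=\zeta')-1$ and is an affine function of it. Zero excess means independence.

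**LEMMA 2.2.** *Let $1\le\ell\le D/100$ and $0\le d(i)\le1/100$, with $d(i)=0$ for $i\ge\ell$. There is a stationary, permutation-invariant label sequence with excess $-d(i)$ at every lag $i\ge1$. The maximal correlation between its past and future is at most $C\ell/D$, and vanishes at lags greater than $4\ell$.*

PROOF. Place a point at each integer independently with probability $2/D$. Call two points a *couple* if they are less than $\ell$ apart and no other point is less than $\ell$ from either. Give the points uniform random signs. These are independent, except that the signs of a couple at distance $i$ have correlation $-u(i)$, where $0\le u(i)\le\frac12$. Let $\xi_t$ indicate a positive point at $t$. Then $E\xi_t=1/D$. The covariance of $\xi_0$ and $\xi_i$ is zero for $i\ge\ell$, and otherwise is
$$-D^{-2}u(i)\chi(i),$$
where $\chi(i)\ge1-6\ell/D\ge\frac12$ is the probability that no third point interferes.

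Take $D$ independent copies of $\{\xi_t\}$. If exactly one copy equals 1 at time $t$, let $\zeta_t$ be its index. Otherwise choose $\zeta_t$ uniformly and independently. With $p_{xy}=P(\xi_0=x,\xi_i=y)$, the excess at lag $i$ is
$$(D-1)Dp_{11}p_{00}^{D-1}-D(D-1)p_{10}p_{01}p_{00}^{D-2}=D(D-1)p_{00}^{D-2}\operatorname{cov}(\xi_0,\xi_i).$$
For $i<\ell$ this is a continuous function of $u(i)$ alone. It vanishes at 0. At $\frac12$ it is at most $-e^{-2}/8<-1/100$, because $p_{00}^{D-2}\ge(1-2/D)^{D-2}\ge e^{-2}$. So it can be made equal to $-d(i)$.

Each $\xi_t$ can be generated from independent variables attached to times within $2\ell$ of $t$. This gives the claim for lags greater than $4\ell$.

It remains to bound the maximal correlation for one copy. Let $P$ be the law of the signed points. Let $\tilde P$ be their law when the rule is applied separately on $t\le0$ and on $t\ge1$, so that the two halves are independent. Let $E_-$ and $E_+$ be the events that $(-\ell,0]$ and $[1,\ell]$, respectively, contain a point. Each has probability at most $2\ell/D$.

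Off $E_-\cap E_+$ the two rules give the same couples. On it, each rule has at most two couples that the other lacks, and a couple contributes a factor in $[\frac12,\frac32]$ to the density of the signs. Hence
$$dP/d\tilde P\ge c,\qquad |dP/d\tilde P-1|\le C1_{E_-}1_{E_+}.$$
Let $F$ and $G$ be functions of the two halves, with mean 0 and variance 1 under $\tilde P$. By the Cauchy–Schwarz inequality, $|E_PFG|$ and $|E_PF\,E_PG|$ are at most $C\ell/D$. The variances of $F$ and $G$ under $P$ are at least $c$, and the bound follows. □

PROOF OF THEOREM 2.1. If $s=0$ then $\kappa=a$ under either mixing condition, and it suffices to treat (A$_\beta$). Under (A$_\alpha$) we may therefore assume $a+a^2\le1$.

*Step 1: the marginal density.* Let $R_n(f)$ be the risk of $\tilde f_n$ under independent sampling. On the closed subset $\mathcal F_s$ of $L^2$, the function $R_n$ is lower semicontinuous by Fatou's lemma, and $N_0$ is upper semicontinuous. The sets
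$$\{f:R_n(f)\le B(N_0(f)+n^{-\kappa})\text{ for all }n\ge B\},\qquad B=1,2,\dots,$$
are thus closed, and they cover $\mathcal F_s$. By Baire's theorem one of them contains a nonempty relatively open set $\mathcal U$.

Smooth densities with norm less than $L$ are dense in $\mathcal F_s$: mix with one such density, contract the support slightly, and mollify. Choose such an $f_0$ in $\mathcal U$.

*Step 2: labels and alternatives.* The construction has a level for each integer $j\ge j_0$, where $j_0$ is large. Let $[x]_2$ be the largest power of 2 not exceeding $x$. Suppressing most subscripts $j$, put
$$n_j=2^j,\qquad D=\big[n_j^{(1-a)/(2s+\theta)}/j\big]_2,\qquad \rho=\varepsilon_0D^{-s}.$$

Divide an interval on which $f_0$ is bounded away from zero into $D$ equal cells. Let $\phi_k$ be a fixed $C^\infty$ bump density rescaled to the $k$th cell, and let $\bar\phi=D^{-1}\sum\phi_k$. Fix $\nu>0$, independent of $j$, with $\nu\bar\phi\le f_0$. A label $k$ of level $j$ is converted to an observation by an independent draw from the density $f_0+\nu(\phi_k-\bar\phi)$.

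A uniform label produces the density $f_0$. If $\tau\in\{-1,1\}^D$ has zero sum, a label with probabilities $(1+\rho\tau_k)/D$ produces
$$f_\tau=f_0+\nu\rho D^{-1}\sum\tau_k\phi_k,\qquad \|f_\tau-f_0\|^2=c_1\rho^2,$$
where $c_1>0$ is constant. For small $\varepsilon_0$, every $f_\tau$ lies in $\mathcal U$. Since $\|f_\tau^{(r)}\|\le CD^{r-s}$, (2.2) gives
$$N_0(f_\tau)\le CD^{-2s}(D^{2s+1}/n)^q.$$
By (2.3), $D^{2s+1}\le n_j/j$ and $D^{-2s}\ge n_j^{a-\kappa}$. Hence $R_n(f_\tau)=o(\rho^2)$, uniformly in $\tau$ and in $n_j/4<n\le n_j/2$. For such $n$ and large $j$, independent sampling from any $f_\tau$ therefore gives
$$E\|\tilde f_n-f_0\|^2\ge c_1\rho^2/4.\tag{2.5}$$

*Step 3: the blocks.* Under (A$_\beta$), put $\ell=1$ and $m=D$. Under (A$_\alpha$), put $\ell=[D^\theta/j]_2$ and $m=[\ell^{1/(1-a)}]_2$. In both cases
$$cD^\theta/j\le m^{1-a}\le D^\theta,\qquad \ell\le m\le\min(n_j,\ell D).$$
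Under (A$_\alpha$) the bound $m\le\ell D$ holds because $m/\ell\le D^{a/(1-a^2)}\le D$. Set
$$T=j^{-5}m^{1-a}\ge cj^{-7}n_j^{1-\kappa}.\tag{2.6}$$

We use two kinds of block.

- **Type I** has length $n_j$. Choose a zero-sum $\tau$ uniformly, and fill the block with independent labels having probabilities $(1+\rho\tau_k)/D$. Every pair in the block has excess $\rho^2$.
- **Type II$(u,J)$** has length $u$, where $J$ divides both $u$ and $D$. Split the labels at random into $J$ equal classes, and split the block into $J$ equal runs. Fill the $k$th run with independent labels uniform on the $k$th class. A pair has excess $J-1$ within a run and $-1$ across runs.

At level $j$, give type I weight $T/(\rho n_j)^2$. Give type II$(u,2)$ weight $T/u^2$ for $u=2m,4m,\dots,n_j$. Give type II$(m,m/\ell)$ weight $T/m^2$. The contribution of this level to $\sum w_t\lambda_t^{1+a}$ is at most
$$T\rho^{-2}n_j^{a-1}+CTm^{a-1}\le Cj^{-5}.$$
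Form one renewal sequence from the blocks of all levels. For large $j_0$ we have $W\le\frac19$, and Lemma 2.1 gives $\beta(i)\le\frac12Ai^{-a}$.

*Step 4: pairwise independence.* Let $z_u(i)=(u-i)_+/u^2$. Fix a lag $i\ge1$. For each type at level $j$, sum the excesses of all pairs at lag $i$ within a block, and multiply by the weight. The total telescopes:
$$Tz_{n_j}(i)+T\sum_{u=2m,4m,\dots,n_j}\{z_{u/2}(i)-z_u(i)\}+T\{z_\ell(i)-z_m(i)\}=Tz_\ell(i).\tag{2.7}$$
Given the positions and types of the blocks, observations in different blocks are independent with density $f_0$. So the blocks of level $j$ contribute to $g_i$ the quantity (2.7) times a function depending only on $j$.

Under (A$_\beta$) we have $\ell=1$, so (2.7) vanishes. Fill the blanks with independent draws from $f_0$. The resulting sequence is pairwise independent and satisfies (A$_\beta$).

Under (A$_\alpha$) the blanks are used to cancel (2.7). Let $v(i)\ge1-2W\ge\frac12$ be the probability that times 0 and $i$ are both blank. For each level take an independent sequence from Lemma 2.2, with
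$$d(i)=j^4Tz_\ell(i)/v(i)\le2/j.$$
At each blank time, independently, use the current label of the level-$j$ sequence with probability $j^{-2}$, for $j\ge j_0$. With the remaining probability draw from $f_0$. This adds $-v(i)j^{-4}d(i)$ to (2.7), so $g_i\equiv0$.

Since $\ell/D\le\ell^{-a}/j$, the added sequences jointly have maximal correlation at most $Ci^{-a}/j_0$ at lag $i$. This also bounds their strong mixing coefficient, so (A$_\alpha$) holds for large $j_0$.

*Step 5: the risk.* Let $n_j/4<n\le n_j/2$. With probability at least $T/(2\rho^2n_j)$, the times $1,\dots,n$ lie in a single type I block of level $j$. Given this event and $\tau$, the sample is independent with density $f_\tau$. By (2.5) and (2.6),
$$E\|\tilde f_n-f_0\|^2\ge cT/n_j\ge cn^{-\kappa}(\log n)^{-7}.\qquad\square$$

The sequence just built has $g_i\equiv0$ and a smooth, compactly supported density. It therefore meets the conditions on the data in Theorem 2.1 of Hall, Lahiri and Truong (1995). Our theorem concerns rules that must work throughout $\mathcal F_s$ with $s<r$. It does not count against a plug-in rule designed only for very smooth densities.

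## 3. Properties of an empirical bandwidth selector

### 3.1. Summary and main results

The selector has two stages. Let $n$ be large, and put $\eta=1/\log n$, $m=\lfloor\eta n\rfloor$ and $k=4r+3$. Let $\mathcal H$ be the set of integer powers of $1+\eta$ in $[n^{-2},1]$. Cut the first $4km$ indices into consecutive intervals $I_1,\dots,I_{4k}$ of length $m$. With $J=K*K-2K$, define
$$CV_j(h)=\frac{R(K)}{nh}+m^{-2}\sum_{i\in I_{4j-3}}\ \sum_{i'\in I_{4j-1}}J_h(X_i-X_{i'}),\qquad 1\le j\le k.$$
Let $\bar h$ minimize over $\mathcal H$ the median in $j$ of $CV_j(h)-\min_{\mathcal H}CV_j$.

The second stage guards against atypical samples. Put $h_\dagger=n^{-(1-a)/(2s+\theta)}$ if $s>0$, and $h_\dagger=1$ if $s=0$. With $y=B_0h_\dagger^s$, set
$$\hat h=\begin{cases}\bar h,&\text{if }\|\hat f_{\bar h}-\hat f_{h_\dagger}\|\le4y,\\ h_\dagger,&\text{otherwise.}\end{cases}$$
The rule uses $s$ and $L$, and uses the mixing assumption only when $s>0$. Its constants are chosen for the proof and are not tuned for practice.

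**THEOREM 3.1.** *Assume (A₁), (A₂), (2.4) and either (A$_\alpha$) or (A$_\beta$). For each $\varepsilon>0$, uniformly over sequences satisfying these conditions,*
$$E\Delta(\hat h)\le\{1+o(1)\}M_0+O(n^{\varepsilon-\kappa}).$$

If $\kappa>q$ the remainder is negligible. If $\kappa<q$, Theorem 2.1 shows that no estimator has a remainder with an exponent larger than $\kappa$, even when $1+o(1)$ is replaced by an arbitrary constant. By (2.3), $\kappa$ increases with $a$, and $\kappa=q$ at
$$a^*=\frac{2(r-s)}{2r+2s+1}\ \text{ under (A}_\alpha),\qquad a^*=1-\frac{1+\sqrt{1+8s(2r+1)}}{4r+2}\ \text{ under (A}_\beta).$$

**COROLLARY 3.1.** *Assume (A₁), and let $s=0$ or $r/4\le s<r$. Consider the sequences satisfying (A₂) and one of the mixing conditions, for given $\Lambda\ge0$ and $A>0$.*

(i) *If $a>a^*$, some selector has $E\Delta(\hat h)\le\{1+o(1)\}M_0$ uniformly over these sequences.*

(ii) *If $0<a<a^*$, no estimator has risk $O(M_0)$ for each of them.*

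PROOF. If $s\ge r/4$ then $a^*<3/5$, and if $s=0$ then $a^*=q<1$. So (2.4) holds for all positive exponents up to and slightly beyond $a^*$. For (i), apply Theorem 3.1 with an exponent slightly above $a^*$. For (ii), such an estimator would satisfy the hypothesis of Theorem 2.1. The conclusion of that theorem is then a contradiction, because $\kappa<q$ and $M_0\asymp n^{-q}$ at $f_0$. □

The boundary concerns expected error. For every $a>0$, (3.2) below shows that $M(\bar h)/M_0\to1$ in probability. Long-range dependent Gaussian sequences do not satisfy (A₂), so Theorem 3.1 complements the results of Hall, Lahiri and Truong for that model. We leave open the case $a=a^*$, and the exact exponent when both $s>0$ and $a+a^2>1$.

### 3.2. Technical details

Let $Z_h=\|\hat f_h-f_h\|$, so that $EZ_h^2\le C/(nh)$. The next result limits the part of this variance that atypical samples can carry.

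**THEOREM 3.2.** *Assume (A₁), (A₂) and $0<a<1$. Assume also either (A$_\alpha$), or (A$_\beta$) with $a+a^2\le1$. For each $\varepsilon>0$ there is a $C$, depending only on $\varepsilon$ and the quantities in these conditions, such that for $n\ge2$ and $n^{-1}\le h\le1$,*
$$E\{Z_h^2-Cn^\varepsilon(nh)^{-1}\}_+\le Cn^{\varepsilon-1}h^{-\theta}.$$

The proof is in Section 4. There and here we use two covariance inequalities, for variables determined by successive stretches of the sequence at least $m$ apart.

**(VR)** For complex variables with $|Y_u|\le1$, we have $|E\prod_{u=1}^kY_u-\prod_{u=1}^kEY_u|\le16k\alpha(m)$ [Volkonskii and Rozanov (1959)].

**(DP)** For variables $U,U'$ in a separable Hilbert space with norms at most $z$, we have $|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le C\alpha(m)z^2$, with $C$ absolute [Dehling and Philipp (1982)].

PROOF OF THEOREM 3.1. *Step 1: the first stage.* Fix $j$. Let $\xi$ and $\xi'$ be the centred empirical measures of the two intervals used by $CV_j$. Since $J^\wedge=\sigma^2-1$, the difference $CV_j(h)-N(h)$ is a term free of $h$ plus
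$$\int w_h\,d(\xi+\xi')+Q,\qquad w_h=f+J_h*f,\qquad Q=\iint J_h(x-x')\,d\xi(x)\,d\xi'(x').\tag{3.1}$$
We have $\|w_h\|^2\le Cb(h)$. By (2.1) and Chebyshev's inequality, the linear term exceeds $\eta N(h)/2$ in modulus with probability at most $C\eta^{-3}n^{q-1}$.

Since $K$ is Lipschitz with compact support, $J^\wedge$ is integrable. Write $Q=\langle U,U'\rangle$, using the real inner product on complex $L^2$, where
$$U=|J^\wedge(h\cdot)/2\pi|^{1/2}\xi^\wedge,\qquad U'=\operatorname{sgn}\{J^\wedge(h\cdot)\}\,|J^\wedge(h\cdot)/2\pi|^{1/2}\xi'^\wedge.$$
By (2.1), both have mean squared norm at most $C/(mh)$. Replace each by zero if its squared norm exceeds $n^{a/3}/(mh)$, and call the results $\bar U$ and $\bar U'$. A replacement occurs with probability at most $Cn^{-a/3}$.

If the two intervals were independent, (2.1) would give $EQ^2\le Cm^{-1}E\|J_h*\xi'\|^2\le C/(m^2h)$. Applying (DP) to $\bar U\otimes\bar U$ and $\bar U'\otimes\bar U'$ therefore gives
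$$E\langle\bar U,\bar U'\rangle^2\le C/(m^2h)+Cm^{-a}n^{2a/3}(mh)^{-2}.$$

Call $j$ *good* if (3.1) is at most $\eta N(h)$ in modulus for every $h\in\mathcal H$. We have $N(h)\ge c\max\{n^{-q},(nh)^{-1}\}$ and $|\mathcal H|\le C\eta^{-2}$. So $j$ fails to be good with probability at most
$$\pi_n=C\eta^{-7}(n^{-1/(2r+1)}+n^{-a/3}).$$
By (VR), a majority of the indices fail with probability at most $C\{\pi_n^{2r+2}+\alpha(m)\}\le Cn^{-a}\log n$.

Let $h_1$ minimize $N$ over $\mathcal H$, and put $N_1=N(h_1)$. Then $N_1\sim N_0$ uniformly, because $\sigma(\lambda t)/\sigma(t)\to1$ uniformly in $t\ne0$ as $\lambda\to1$. For good $j$, the quantity $CV_j(h)-\min CV_j$ is at least $(1-\eta)N(h)-(1+\eta)N_1$, and at $h_1$ it is at most $2\eta N_1$. When a majority are good, the median inherits both bounds. Hence, with $\mathcal G=\{h\in\mathcal H:N(h)\le(1+5\eta)N_1\}$,
$$P(\bar h\notin\mathcal G)\le Cn^{-a}\log n.\tag{3.2}$$

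*Step 2: the second stage.* Write $Z=Z_{h_\dagger}$. By (2.2), $\|\hat f_{h_\dagger}-f\|\le y+Z$, so always $\|\hat f_{\hat h}-f\|\le5y+Z$. If $Z\le y$ and $\bar h$ is rejected, then $\|\hat f_{\bar h}-f\|>2y\ge\|\hat f_{h_\dagger}-f\|$. Thus
$$\Delta(\hat h)\le\min\{\Delta(\bar h),36y^2\}+36Z^21(Z>y).\tag{3.3}$$

If $s=0$, the last term has mean $O(n^{-1})$. If $s>0$, then $nh_\dagger y^2$ grows like a positive power of $n$, by (2.3). For small $\varepsilon$, Theorem 3.2 then gives
$$EZ^21(Z>y)\le2E(Z^2-y^2/2)_+\le Cn^{\varepsilon-1}h_\dagger^{-\theta}=Cn^{\varepsilon-\kappa}.$$
In both cases $y^2=B_0^2n^{a-\kappa}$. By (3.2), the event $\bar h\notin\mathcal G$ contributes $O(n^{-\kappa}\log n)$ to the mean of the first term of (3.3).

*Step 3: separating $\bar h$ from the estimator.* Write $\hat f_h-f=V_h+V_h'$, where
$$V_h'=n^{-1}\sum_{i\le4km}\{K_h(\cdot-X_i)-f_h\},$$
and let $Y=\max_{\mathcal G}\|V_h'\|$. Every $h\in\mathcal G$ is at least $h_-=R(K)/(2nN_1)$, and $|K^\wedge(t)|\le C/(1+|t|)$. Parseval's identity and (2.1) give
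$$EY^2\le Cmn^{-2}\int(1+h_-|t|)^{-2}dt\le C\eta N_1.$$
It follows that $E\|V_h\|^2\le\{1+o(1)\}M_0$ uniformly on $\mathcal G$.

The observations determining $V_h$ are at least $m$ later than those determining $\bar h$. Applying (VR) for each $h\in\mathcal G$ gives
$$E\big[\min(\|V_{\bar h}\|^2,36y^2);\ \bar h\in\mathcal G\big]\le\max_{\mathcal G}E\|V_h\|^2+C|\mathcal H|y^2\alpha(m).$$
The last term is $O\{n^{-\kappa}(\log n)^3\}$. Finally, when $\bar h\in\mathcal G$,
$$\min\{\Delta(\bar h),36y^2\}^{1/2}\le\min(\|V_{\bar h}\|,6y)+Y.$$
Minkowski's inequality and (3.3) complete the proof. □

## 4. Proof of Theorem 3.2

Put $D=1/h$, and define $\varphi(x)\in L^2$ by $\varphi(x)(u)=De^{-D(u-x)}1(u>x)$. Let $\mu=E\varphi(X_1)$ and
$$S_I=\sum_{i\in I}\{\varphi(X_i)-\mu\},\qquad \Gamma_{ij}=\langle\varphi(X_i),\varphi(X_j)\rangle=\tfrac12De^{-D|X_i-X_j|}\ge0.$$
Since $|K^\wedge(t)|^2\le C/(1+t^2)$, Parseval's identity gives $Z_h^2\le Cn^{-2}\|S_{\{1,\dots,n\}}\|^2$. By (A₂), $\|\mu\|^2\le L$ and
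$$|E\Gamma_{ij}-\|\mu\|^2|\le\sup|g_{j-i}|,\qquad i<j.\tag{4.1}$$
As $\varphi$ and $\mu$ are nonnegative,
$$\|S_I\|^2\le|I|D+L|I|^2+2\sum_{i,j\in I,\ i<j}\Gamma_{ij}.\tag{4.2}$$

Let $e(m,t)$ be the maximum of $E(\|S_I\|^2-t)_+$ over intervals $I$ of at most $m$ integers. Parts 1 and 2 find an $m_0\le n$ such that, with $t_0=Cm_0D\log n$,
$$Dm_0^{-a}\le D^\theta,\qquad e(m_0,t_0)\le Cm_0D^\theta\log n.\tag{4.3}$$
Part 3 passes from $m_0$ to $n$.

PART 1. PROOF OF (4.3) UNDER (A$_\alpha$). Take $m_0=\lceil D^\theta\rceil$. The first inequality holds because $1-a\theta=\theta$. By (4.1) and (4.2), $e(m_0,m_0D)\le Cm_0^2\le Cm_0D^\theta$. □

PART 2. PROOF OF (4.3) UNDER (A$_\beta$). Take $m_0=\lceil D\rceil$, which gives the first inequality. In (4.2) the first two terms are at most $Cm_0D$, and the pairs at lag 1 have total mean at most $Cm_0$.

For each power of two $\ell\le m_0$, cut $I$ into consecutive intervals $B_1,B_2,\dots$ of length $\ell$, the last possibly shorter. Every pair with $2\ell\le j-i<4\ell$ lies in a product $B_u\times B_v$ with $2\le v-u\le4$. There are at most $3m_0/\ell$ such products.

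Let $Q\ge0$ be the sum of $\Gamma_{ij}$ over one product. Let $Q^*$ be the same sum when the two stretches are made independent. By (4.1),
$$EQ^*\le L\ell^2,\qquad |EQ-EQ^*|\le\Lambda\ell.$$
By (2.1), $E\langle S_B,w\rangle^2\le C|B|\|w\|^2$ for fixed $w$. By (4.1), $E\|S_B\|^2\le C|B|D$. Expanding $Q^*$ about its mean therefore gives $\operatorname{var}Q^*\le C(\ell^2D+\ell^3)\le C\ell^2D$.

Let $x=\ell^{1+a/2}D^{1/2}$ and $t=EQ^*+x\le C\ell D$. The laws of $Q$ and $Q^*$ are within $\beta(\ell)$ in total variation, so
$$\begin{aligned}E(Q-t)_+&=EQ-E\min(Q,t)\le\Lambda\ell+E(Q^*-t)_++\beta(\ell)t\\&\le\Lambda\ell+C\ell^2D/x+A\ell^{-a}(L\ell^2+x)\le C\ell\,(\ell^{1-a}+D^{1/2}\ell^{-a/2}).\end{aligned}$$
Also $E(Q-t)_+\le EQ\le C\ell^2$. Because $a+a^2\le1$,
$$\min(\ell,D^{1/2}\ell^{-a/2})\le D^{1/(2+a)}\le D^{1-a}.$$
Hence $E(Q-C\ell D)_+\le C\ell D^\theta$. Summing over the products and the $O(\log n)$ values of $\ell$ proves (4.3). Counting a pair more than once does no harm, since $\Gamma_{ij}\ge0$. □

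PART 3. FROM $m_0$ TO $n$. We may assume $\varepsilon<1$. Put $k=\lceil n^\varepsilon\rceil$. Let $m\ge m_0$, let $0<t\le Cn^6$, and set $R=ktn^{\varepsilon^2}$. We claim that
$$e(km,4R)\le Ck\{e(m,t)+m+Rm^{-a}\}.\tag{4.4}$$

Cut an interval of length at most $km$ into pieces of length $m$, the last possibly shorter. Let $U_1,U_2,\dots$ be the sums $S_B$ over the odd-numbered pieces, and let $U=\sum U_u$. Let $U^*=\sum U_u^*$, where the $U_u^*$ are independent with the same individual laws. For an integer $p\ge10/\varepsilon^2$, define
$$\Psi(x)=\int_0^x(1-e^{-v})^p\,dv,\qquad\text{so that}\qquad c(x-1)_+\le\Psi(x)\le\min(x,x^{p+1}).$$

The function $\Psi(x)-x$ is a linear combination of $1,e^{-x},\dots,e^{-px}$. In finite dimensions, $\exp(-\lambda\|U\|^2)$ is a Gaussian average of the products $\prod_u\exp(\mathrm i\langle w,U_u\rangle)$. So (VR) gives, for each $\lambda>0$,
$$|E\exp(-\lambda\|U\|^2)-E\exp(-\lambda\|U^*\|^2)|\le16k\alpha(m).$$
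This extends to $L^2$ by finite-dimensional projection. For the linear part of $\Psi$, (4.1) gives $|E\|U\|^2-E\|U^*\|^2|\le2\Lambda km$. Consequently
$$cE(\|U\|^2-R)_+\le R\,E\Psi(\|U^*\|^2/R)+2\Lambda km+CRkm^{-a}.\tag{4.5}$$

Project each $U_u^*$ onto the ball of radius $t^{1/2}$, subtract the mean, and sum over $u$ to obtain $V$. Put $V'=U^*-V$. Independence and the Marcinkiewicz–Zygmund inequality in Hilbert space give
$$E\|V'\|^2\le\sum E(\|U_u\|-t^{1/2})_+^2\le k\,e(m,t),\qquad E\|V\|^{2p+2}\le C(kt)^{p+1}.$$
Since $\|U^*\|^2\le4\max(\|V\|^2,\|V'\|^2)$,
$$R\,E\Psi(\|U^*\|^2/R)\le4k\,e(m,t)+CRn^{-\varepsilon^2(p+1)}\le4k\,e(m,t)+C.$$
Insert this in (4.5). The even-numbered pieces obey the same bound, and $\|S_I\|^2$ is at most twice the sum of the two squared norms. This proves (4.4).

Now put $m_u=k^um_0$ and $t_u=(4kn^{\varepsilon^2})^ut_0$, and stop at the first $u$ with $m_u\ge n$. There are at most $1+1/\varepsilon$ steps. Throughout, $m_u\le kn$ and $t_u\le Cn^{3\varepsilon}m_uD$. By (4.3) and (4.4),
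$$\frac{e(m_{u+1},t_{u+1})}{m_{u+1}}\le C\Big\{\frac{e(m_u,t_u)}{m_u}+n^{5\varepsilon}D^\theta\Big\}.$$
Starting from (4.3) and iterating a bounded number of times, we obtain
$$e(n,Cn^{1+4\varepsilon}D)\le Cn^{1+6\varepsilon}D^\theta.$$
Divide by $n^2$ and replace $\varepsilon$ by $\varepsilon/6$. □

## REFERENCES

AMMOUS, S., DEDECKER, J. and DUVAL, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

ASIN, N. and JOHANNES, J. (2016). Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

BOWMAN, A. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

BRADLEY, R. C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. *Probab. Theory Related Fields* **81** 1–10.

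BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CASTELLANA, J. V. and LEADBETTER, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* **21** 179–193.

COMTE, F. and MERLEVÈDE, F. (2002). Adaptive estimation of the stationary density of discrete and continuous time mixing processes. *ESAIM Probab. Statist.* **6** 211–238.

DEHLING, H. and PHILIPP, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10** 689–701.

HALL, P., LAHIRI, S. N. and TRUONG, Y. K. (1995). On bandwidth choice for density estimation with dependent data. *Ann. Statist.* **23** 2241–2263.

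HART, J. D. and VIEU, P. (1990). Data-driven bandwidth choice for density estimation based on dependent data. *Ann. Statist.* **18** 873–890.

HERRNDORF, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.* **11** 809–813.

JANSON, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* **23** 439–448.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LERASLE, M. (2009). Adaptive density estimation of stationary β-mixing and τ-mixing processes. arXiv:0909.0999.

LERASLE, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* **39** 1852–1877.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

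RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

VOLKONSKII, V. A. and ROZANOV, YU. A. (1959). Some limit theorems for random functions. I. *Theory Probab. Appl.* **4** 178–197.
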